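# A direct proof of the 1 − 1/e guarantee for sequential deployment of identical agents

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a team of identical agents that select task trajectories one after another from a common list. Rewards are nonnegative, and a task shared by several agents is credited once, at its best value. Ma, Ouimet and Cortés (2020) showed that greedy selection collects at least a fraction $1-1/e$ of the optimal reward. We prove this theorem with one chain of inequalities, using no submodularity, no duality and no auxiliary lemma. The ingredients are classical, and the simplification consists in removing steps. We also examine the convergence theorem for their task search. A deterministic example shows that its estimates need not approach the optimal task values. After a one-line change to the search, we give a short proof of almost sure convergence at every state visited infinitely often.

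**Keywords** Multi-agent planning · Greedy algorithms · Facility location · Submodularity · Semi-Markov decision processes · Upper confidence bound tree search

## 1 Introduction

The number of joint plans available to a team of vehicles grows exponentially with the size of the team. A common remedy is to let the vehicles plan in turn, each choosing the trajectory that adds the most to those already chosen. Ma et al. (2020), cited below as MOC, build a hierarchical planner that includes this procedure. Their analysis culminates in Theorem 6.4, which we take as their main theorem: for identical agents with a common start, exhaustive search, and positive, uncoupled rewards, planning in turn loses at most a fraction $1/e$ of the optimal reward. In this paper we derive that guarantee directly from the formula the agents use to score a trajectory.

### 1.1 Literature review

We separate the relevant work into three groups.

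The first group argues through submodularity. One shows that the team reward is monotone and has diminishing returns, and then applies the greedy analysis of Nemhauser et al. (1978). This is the route taken in MOC. Their objective is a facility location function, and the same route is taken for such functions in the textbook of Williamson and Shmoys (2011, Sect. 2.5) and in the survey of Dutta et al. (2026, Example 2.4 and Theorem 4.2). Das and Kempe (2011) extend it to functions with a positive submodularity ratio.

The second group uses the specific form of the objective and is closest to our argument. Cornuéjols et al. (1977; see also the 1979 correction) obtained the factor $1-(1-1/k)^k$ for facility location, in a more general setting, by comparison with a Lagrangian relaxation. The upper bound on the optimum that we use is a case of their Lagrangian bound. For weighted maximum coverage, Hochbaum and Pathria (1998) argue directly that each greedy step closes a fraction $1/k$ of the remaining gap. If the reward for a task does not depend on which trajectory serves it, our argument reduces to that one.

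The third group concerns value estimation. The task search of MOC uses the selection rule of Kocsis and Szepesvári (2006), and its convergence is deduced from a theorem on Q-learning (Watkins and Dayan 1992) for semi-Markov processes (Parr 1998). Wang et al. (2022) and Dong et al. (2022) study Monte Carlo methods by backward induction and the law of large numbers, a technique we borrow. Propagating maxima in tree search is also a known idea, see e.g., Keller and Helmert (2013). For simultaneous-move games, Kovařík and Lisý (2018) show that tree search can fail when the payoffs observed at a node are unrepresentative. Our counterexample is in a similar spirit.

### 1.2 Statement of contributions

Our main contribution is a self-contained proof of MOC's Theorem 6.4 under its original hypotheses, with the classical factor $1-(1-1/k)^k$ for $k$ agents. The usual proof needs monotonicity, diminishing returns, and a telescoping sum over the optimal set. We replace all three with the fact that a maximum of real numbers is at most the sum of their positive parts. The proof is a streamlining of the arguments in the second group above, not a new method, and we claim no simplification in the special case of coverage.

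We also treat two supporting theorems of MOC, neither of which the main proof uses. For the single-agent bound (their Theorem 6.2), we record how the same recursion gives the argument of Das and Kempe. For the convergence of the task search (their Theorem 6.1), we give a counterexample to convergence of the task values. We then prove convergence, at states visited infinitely often, for a modified search that performs the Q-learning update their proof refers to.

### 1.3 Organization

Section 2 describes the deployment problem. Section 3 proves the main theorem and the single-agent bound. Section 4 treats the task search, and Sect. 5 concludes.

### 1.4 Notation

For $a\in\mathbb R$, we write $a^+=\max\{a,0\}$. A finite set $Y$ has $|Y|$ elements. A maximum of rewards over the empty set is $0$.

## 2 Problem statement

Consider $k\ge1$ agents and a finite set $\Gamma$ of tasks. A *trajectory* $\vartheta$ is an ordered list of tasks together with the distributions of their completion times. Let $w(\tau,\vartheta)$ be the expected discounted reward that $\vartheta$ earns from task $\tau$, with $w(\tau,\vartheta)=0$ if $\vartheta$ does not contain $\tau$. MOC denote this quantity by $T(\tau,\{\vartheta\})$.

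Their theorem is stated under their Assumptions 6.2–6.6. We use only the following two consequences.

**Assumption 2.1** The numbers $w(\tau,\vartheta)$ are nonnegative and do not depend on the choices of other agents. For a set $X$ of trajectories, the reward credited to task $\tau$ and the team reward are, respectively,
$$T(\tau,X)=\max_{\vartheta\in X}w(\tau,\vartheta),\qquad f(X)=\sum_{\tau\in\Gamma}T(\tau,X).$$

Nonnegativity comes from their Assumption 6.3. Their Assumptions 6.4 and 6.6 prescribe the maximum and say that sharing a task changes neither its completion time nor its reward.

**Assumption 2.2** Every agent chooses from the same finite, nonempty set $\Omega$ of all feasible trajectories.

This is the role of their Assumptions 6.2 and 6.5. The agents have the same starting point, model and value table, their interactions are unrestricted, and each has time to enumerate all trajectories.

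The deployment procedure (MOC, Algorithm 3) scores a trajectory by adding up, task by task, its excess over the reward already credited:
$$\mathtt{Evaluate}(\vartheta,X)=\sum_{\tau\in\Gamma}\big(w(\tau,\vartheta)-T(\tau,X)\big)^+. \tag{2.1}$$
Starting from $X_0=\emptyset$, for $i=0,\dots,k-1$ it sets
$$\vartheta_{i+1}\in\operatorname*{argmax}_{\vartheta\in\Omega}\mathtt{Evaluate}(\vartheta,X_i),\qquad X_{i+1}=X_i\cup\{\vartheta_{i+1}\}, \tag{2.2}$$
with ties broken arbitrarily. We compare its output $X_k$ with a set $X^*\subseteq\Omega$ that maximizes $f$ among sets of at most $k$ trajectories.

## 3 Performance analysis

We first prove the multi-agent guarantee, and then reuse its last step for the selection of regions by one agent.

### 3.1 Sequential multi-agent deployment

The following result contains Theorem 6.4 of MOC.

**Theorem 3.1** *Under Assumptions 2.1–2.2, the output of* (2.2) *satisfies*
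$$f(X_k)\ \ge\ \Big(1-\big(1-\tfrac1k\big)^k\Big)f(X^*)\ \ge\ (1-e^{-1})f(X^*).$$

*Proof* Let $d_i=f(X^*)-f(X_i)$. For $0\le i<k$,
$$
\begin{aligned}
d_i&\le\sum_{\vartheta\in X^*}\sum_{\tau\in\Gamma}\big(w(\tau,\vartheta)-T(\tau,X_i)\big)^+\\
&\le k\sum_{\tau\in\Gamma}\big(w(\tau,\vartheta_{i+1})-T(\tau,X_i)\big)^+\\
&=k\,(d_i-d_{i+1}).
\end{aligned}
\tag{3.1}
$$
The first line holds task by task, since a maximum is at most the sum of the positive parts. The second is the selection rule (2.2), together with $|X^*|\le k$. The third is the identity $(a-b)^+=\max\{a,b\}-b$. Hence $d_{i+1}\le(1-1/k)d_i$. Since $d_0=f(X^*)\ge0$, we get $d_k\le(1-1/k)^kf(X^*)\le e^{-1}f(X^*)$. □

**Remark 3.1** *(Comparison with the proof by submodularity)* Written in full, the usual proof has five steps:

1. show that $f$ is monotone, so that $f(X^*)\le f(X_i\cup X^*)$;
2. show that $f$ has diminishing returns;
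3. add the elements of $X^*$ to $X_i$ one at a time, and bound each term of the resulting telescoping sum by step 2;
4. compare each marginal gain with the greedy one;
5. solve the recursion.

In MOC, steps 1 and 2 are Lemma 6.3, which involves a three-case analysis, and steps 3–5 lie inside the quoted Theorem A.1. The first line of (3.1) does the work of steps 1–3. It involves neither the set $X_i\cup X^*$ nor any comparison of marginal gains at two different sets. The price is generality: that line uses the form of $f$ and does not apply to an arbitrary submodular function. □

### 3.2 Sub-environment search by a single agent

Let $\Omega_x$ be a finite set of regions. A *sub-environment* is a list of regions that an agent serves in order. For $X\subseteq\Omega_x$, let $f_x(X)$ be the optimal expected discounted reward of the best ordering of $X$, with $f_x(\emptyset)=0$. An agent whose value table is exact (MOC, Assumption 6.2) can evaluate $f_x$. It builds $X_N$ from $X_0=\emptyset$ in $N$ steps, where $1\le N\le|\Omega_x|$, each time adding a region that increases $f_x$ the most.

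The *submodularity ratio* is the largest $\lambda\in[0,1]$ such that, for all $X,Z\subseteq\Omega_x$,
$$\lambda\big(f_x(X\cup Z)-f_x(X)\big)\le\sum_{z\in Z}\big(f_x(X\cup\{z\})-f_x(X)\big). \tag{3.2}$$
The next result is Theorem 6.2 of MOC. The argument is that of Das and Kempe (2011), included for completeness.

**Proposition 3.1** *Suppose that the value table is exact and that rewards are nonnegative and uncoupled. Then $f_x(X_N)\ge(1-e^{-\lambda})f_x(Y)$ for every $Y\subseteq\Omega_x$ with $|Y|\le N$.*

*Proof* The function $f_x$ is monotone, because additional regions can be placed at the end of an ordering, where they leave earlier rewards unchanged and add nonnegative ones. Let $d_i=f_x(Y)-f_x(X_i)$. Monotonicity, (3.2) and the greedy rule give
$$\lambda d_i\le\sum_{z\in Y}\big(f_x(X_i\cup\{z\})-f_x(X_i)\big)\le N(d_i-d_{i+1}).$$
Thus $d_N\le(1-\lambda/N)^Nd_0\le e^{-\lambda}f_x(Y)$. □

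## 4 Convergence analysis

MOC assume exact value tables in both results of Sect. 3. They motivate this by their Theorem 6.1, which asserts that the estimates of the procedure `TaskSearch` converge to the optimal values with probability one. Here we examine that assertion.

### 4.1 The task search

The sub-environment model has finitely many states. Each has a *level* in $\{0,\dots,N\}$, the number of regions left to serve. A state $s$ of positive level has a finite, nonempty set of tasks. Executing task $\tau$ there earns a fixed reward $r(s,\tau)$ and draws a fresh sample $(t,s')$ from a distribution determined by $(s,\tau)$. Here $t\in(0,\infty]$ is the duration, and $s'$ is one level below $s$. For a discount factor $\gamma\in(0,1)$, with $\gamma^\infty=0$, the optimal values are $V^*=0$ at level $0$ and otherwise
$$Q^*(s,\tau)=r(s,\tau)+\mathbb E\big[\gamma^tV^*(s')\big],\qquad V^*(s)=\max_\tau Q^*(s,\tau).$$

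The search keeps visit counts $n(s)$, execution counts $n(s,\tau)$ and estimates $\hat Q(s,\tau)$, all initially zero. Fix $c>0$. A call at level $0$ returns $0$. Any other call `TaskSearch`$(s)$ proceeds as follows (MOC, Algorithm 1, lines 12–24).

1. Select an untried task if there is one, and otherwise a task $\tau$ maximizing $\hat Q(s,\tau)+c\sqrt{\ln n(s)/n(s,\tau)}$. We break ties by a fixed order.
2. Sample $(t,s')$ and compute $G=r(s,\tau)+\gamma^t\,\mathtt{TaskSearch}(s')$.
3. Increment both counts, and set $\hat Q(s,\tau)$ to the average of all values of $G$ computed for this pair.
4. Return $G$.

The *modified search* differs only in step 4, where it returns $\max_\tau\hat Q(s,\tau)$. Both versions have the following property.

**Lemma 4.1** *At a state of positive level that is visited infinitely often, every task is selected infinitely often.*

*Proof* By induction on the level, all estimates are bounded in absolute value by $B=N\max|r|$. Suppose that $n(s,\tau)$ stops at a value $m$, necessarily positive, and let $\sigma$ be a task selected infinitely often at $s$. Once $n(s,\sigma)\ge4m$, the exploration term of $\tau$ exceeds that of $\sigma$ by at least $\frac c2\sqrt{\ln n(s)/m}$. This eventually exceeds $2B$, after which $\sigma$ is never selected, a contradiction. □

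### 4.2 A counterexample for the original search

The convergence theorem invoked in MOC concerns updates that use the largest estimate at the next state. Step 4 instead passes up a sampled return, which includes the cost of exploration at later states. The difference matters when two tasks lead to the same state, as happens when work in one region leaves the later regions unchanged.

**Lemma 4.2** *There is a deterministic model with positive rewards and unit durations in which, for every $c>0$, the original search behaves as follows.*

(i) *When every call starts at one state $u$, there is a task $b$, selected infinitely often, for which $\hat Q(u,b)$ converges to neither $Q^*(u,b)$ nor $V^*(u)$.*

(ii) *For a suitable sequence of calls that uses two starting states $u,u'$ infinitely often, $\max_\tau\hat Q(u,\tau)$ does not converge to $V^*(u)$.*

*Proof* Take $\gamma=1/2$, states $u,u'$ at level 2, and a state $v$ at level 1. Each has tasks $a$ and $b$, with ties resolved in favor of $a$. Both tasks lead from $u$, and from $u'$, to $v$. The rewards are
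$$r(v,a)=4,\quad r(v,b)=2,\quad r(u,a)=r(u',a)=2,\quad r(u,b)=r(u',b)=1.$$
Then $Q^*(u,a)=V^*(u)=4$ and $Q^*(u,b)=3$.

(i) We claim that the counts and estimates at $u$ and $v$ coincide between calls. This is true initially. If it is true before a call, both states select the same task. For $a$, they record $2+4/2=4$ and $4$. For $b$, they record $1+2/2=2$ and $2$. The claim follows by induction. Hence $\hat Q(u,b)=2$ from the second call on, although $b$ is selected infinitely often by Lemma 4.1.

(ii) The selections at $v$ do not depend on the caller. They form a fixed sequence, which by Lemma 4.1 contains both tasks infinitely often. Start the $j$th call at $u$ if the $j$th term is $b$, and at $u'$ otherwise. Then $u$ always receives the value $2$ from $v$, so $\max_\tau\hat Q(u,\tau)=3$ after its first visit. □

**Remark 4.1** *(Scope of the counterexample)* The example satisfies MOC's Assumption 6.1, since all durations are finite and positive. We do not claim that their region search generates the sequence of calls in (ii). With $\gamma=1$ and zero rewards at $u$, the argument for (i) gives $\hat Q(u,b)=2$ and $Q^*(u,b)=4$. Thus the convergence of all action values stated by Dong et al. (2022, Theorem 1) also needs a further hypothesis when states are shared and ties follow a common order. □

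### 4.3 Convergence of the modified search

The modified search is Q-learning with step size $1/n(s,\tau)$. Because every transition lowers the level, its convergence needs no stochastic approximation theory.

**Theorem 4.1** *In the model of Sect. 4.1, run the modified search from any sequence of starting states, possibly chosen adaptively. With probability one, $\hat Q(s,\tau)\to Q^*(s,\tau)$ for every state $s$ visited infinitely often and every task $\tau$ at $s$.*

*Proof* For each pair $(s,\tau)$, draw in advance the independent samples $(t_j,s_j)$ used at its successive executions. By the strong law of large numbers for bounded, independent, identically distributed variables, with probability one every pair satisfies
$$\frac1m\sum_{j=1}^m\big(r(s,\tau)+\gamma^{t_j}V^*(s_j)\big)\longrightarrow Q^*(s,\tau). \tag{4.1}$$
Fix such an outcome and induct on the level. At level $0$ there are no tasks, and the returned value equals $V^*$.

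Let $s$ have positive level and be visited infinitely often, and let $\tau$ be a task at $s$. By Lemma 4.1, $\tau$ is executed infinitely often. Let $v_j$ be the value returned by $s_j$ at the $j$th execution. Since there are finitely many states, for all large $j$ the state $s_j$ is one that is visited infinitely often. At each such state of lower level, the returned value tends to $V^*$ by the induction hypothesis. Hence $v_j-V^*(s_j)\to0$. After $m$ executions, $\hat Q(s,\tau)$ differs from the left side of (4.1) by at most $\frac1m\sum_{j\le m}|v_j-V^*(s_j)|$, which tends to zero. □

## 5 Conclusions

For identical agents whose nonnegative task rewards are combined by a maximum, the $1-1/e$ guarantee follows from the three lines of (3.1). The guarantee is unaffected by our counterexample for the task search, since it takes the common list of trajectories as a hypothesis. The task search converges at infinitely visited states once it returns its best estimate in place of its sampled return. We have not determined whether, for the unmodified search with a single fixed starting state, the largest estimate at that state always converges to the optimal value.
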